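\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\argmin}{\operatorname*{arg\,min}}

\title{Element-wise estimation error of the fused lasso\\ in regression with structural changes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We bound the error of the total variation regularized estimator (fused lasso) at individual time points, in a linear regression whose coefficient vector changes over time. The design may be singular at every time point, as long as it is well conditioned on windows of a given length. We show that the three-term bound known for a directly observed scalar signal holds in this model. It holds for every regularization parameter, is explicit in the dimension, and does not depend on the sizes of the jumps. In the scalar case, our result reduces the logarithmic factors of the known simultaneous bound to factors that cannot be removed, and it gives change point localization of optimal order. We also treat convex losses, including quantile and logistic regression.
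\end{abstract}

\section{Introduction}
In many change point problems in economics, engineering and biostatistics, the quantity that changes is a vector of regression coefficients \cite{BaiPerron}. A standard convex method assigns one coefficient vector to each time point and penalizes the total variation of the resulting sequence \cite{Chan,QianSu}. Without covariates, this is total variation denoising, or the fused lasso \cite{ROF,Tibshirani}.

For a directly observed scalar signal, Zhang \cite{Zhang} bounded the error of the fused lasso at every time point. Up to logarithms, the bound is
\begin{equation}\label{eq:informal}
\frac{\sigma}{\sqrt d}+\frac{\sigma^2}{\lambda}+\frac{\lambda}{m},
\end{equation}
where $\sigma$ is the noise level, $\lambda$ the regularization parameter, $d$ the distance to the nearest change point, and $m$ the length of the constant segment. He listed the extension to structural changes in regression as a problem for future work.

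That extension faces a basic obstacle. The proofs of \eqref{eq:informal} and of its later refinements use the level sets of the estimator and the order of the real line. A coefficient vector has no such order. Moreover, one observation usually sees only one direction of that vector, so a large error could remain invisible by rotating from one time point to the next.

This work proves \eqref{eq:informal} for regression, with $\sigma^2$ multiplied by a dimension factor. We view the estimator as a polygonal curve in coefficient space and show that, while it is far from the truth, its direction from the truth can turn only through a bounded total angle. The design then detects the error. No stationarity of the design is needed. The resulting theorem is sharper than that of \cite{Zhang} even in the scalar model, where $\log n$ is replaced by smaller factors that we show to be necessary.

Section~\ref{sec:background} gives the model and reviews earlier results. Section~\ref{sec:fused} treats the squared loss, and Section~\ref{sec:loss} treats general convex losses.

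\section{Mathematical Background and Context}\label{sec:background}
\subsection{Background}
We observe
\begin{equation}\label{eq:model}
y_j=Z_jx_j+\epsilon_j\in\R^q,\qquad 1\le j\le n,
\end{equation}
where $Z_j\in\R^{q\times p}$ is known, $x_j\in\R^p$ is unknown, and the $\epsilon_j$ are independent $N(0,\sigma^2\bI_q)$. With Euclidean norms throughout, the estimator is
\begin{equation}\label{eq:estimator}
\hat x\in\argmin_{v_1,\dots,v_n\in\R^p}\ \sum_{j=1}^n\|y_j-Z_jv_j\|^2+\lambda\sum_{j=1}^{n-1}\|v_{j+1}-v_j\|.
\end{equation}
It need not be unique, and our bounds hold for all minimizers at once. The fused lasso is the case $p=q=1$, $Z_j=1$. The group fused lasso \cite{Bleakley} is the case $Z_j=\bI_p$. Regression with structural changes is the case $q=1$.

An interval is a set of consecutive indices. Our only assumption on the design is that, for some integer $N\ge1$ and some $\kappa\ge1$,
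\begin{equation}\label{eq:design}\tag{D}
|B|\,\bI_p\preceq\sum_{j\in B}Z_j^TZ_j\preceq\kappa|B|\,\bI_p
\qquad\text{for every interval $B$ with $|B|\ge N$.}
\end{equation}
The constant $1$ on the left is a normalization. We take $N\le n$, so that $qN\ge p$ by counting ranks. Define
\[
N_*=1\ \text{ if }N=1,\qquad N_*=\lceil100\sqrt\kappa\,\rceil N\ \text{ otherwise.}
\]
For $Z_j=\bI_p$ we have $N=N_*=\kappa=1$. Suppose instead that $q=1$ and that the $Z_j^T$ are i.i.d.\ $N(0,\Sigma)$, independent of the noise, with $2\bI_p\preceq\Sigma\preceq(\kappa/2)\bI_p$. Then \eqref{eq:design} holds with $N=O(p+t+\log n)$ and probability at least $1-e^{-t}$, by \cite[Theorem 4.6.1]{Vershynin} and a union bound over intervals.

For piecewise constant $x$ we use the notation of \cite{Zhang}. The segments are $[n_k,n_{k+1}-1]$, where $1=n_1<\dots<n_{K+1}=n+1$, and their lengths are $m_k$. The point $i$ belongs to segment $k(i)$, and
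\[
d_i=\min(i+1-n_{k(i)},\,n_{k(i)+1}-i).
\]
The set of change points is $S=\{n_2,\dots,n_K\}$. We write $W_n=\min_km_k$ and $H_n=\min_{k<K}\|x_{n_{k+1}}-x_{n_k}\|$, and $d_H$ denotes Hausdorff distance.

For a sequence $f=(f_j)_{j\in B}$ in $\R^p$, put
\[
V_B(f)=\sum_{j,\,j+1\in B}\|f_{j+1}-f_j\|,\qquad
\|f\|_B=\max_{j\in B}\|f_j\|+V_B(f),\qquad
Q_B(f)=\sum_{j\in B}\|Z_jf_j\|^2.
\]

\subsection{Existing theoretical results}
The sum of squared errors of the scalar fused lasso is studied in \cite{Mammen,Lin,Guntuboyina}, among many other works. The element-wise theory begins with \cite[Theorem 3.1]{Zhang}. It states that, with $M_y^2=4\sigma^2(\log n+t/2)$ and probability at least $1-e^{-t}$,
\begin{equation}\label{eq:zhang}
|\hat x_i-x_i|\le\max\left(\frac{M_y}{\sqrt{d_i}},\ \frac{M_y^2}{4\lambda},\ \frac{2\lambda}{m_{k(i)}}+\frac{2M_y}{\sqrt{m_{k(i)}}}\right)\qquad\text{for all }i.
\end{equation}
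For $Z_j=\bI_p$, \cite[Theorem 4.1]{Zhang} covers a restricted range of $\lambda$, with a middle term of order $\lambda^{-1/2}$.

Zhang and Chatterjee \cite{ZC} allow a general convex loss in the scalar model. For one fixed $i$, they replace $\log n$ in the first two terms by iterated logarithms of $d_i$ and $m_{k(i)}$. A union bound over $i$ brings $\log n$ back.

Chatterjee \cite{Chatterjee} gives an exact min--max formula for the scalar estimator, and deduces local bounds with logarithmic factors for arbitrary signals. Ghoshal and Chatterjee \cite{GC} do this for the quantile loss. Ghoshal, Goswami and Chatterjee \cite{GGC} obtain the rate $n^{-1/2}$ and a limit law at a fixed interior point of a segment, when $\lambda$ is proportional to $\sqrt n$. There are also min--max formulas on graphs \cite{CG} and element-wise bounds on planar grids \cite{Zhang2D}. These later papers concern real-valued signals observed without covariates.

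With covariates, Qian and Su \cite{QianSu} study \eqref{eq:estimator} asymptotically. Their results concern the number and dates of the breaks and the coefficients of the estimated regimes. We know of no earlier bound of the form \eqref{eq:informal} under \eqref{eq:design}.

For scalar change point localization, \cite[Corollary 3.3]{Zhang} screens the fused lasso and obtains Hausdorff error $O(\sigma^2\log n/H_n^2)$. The optimal order is $\sigma^2\log K/H_n^2$, which other procedures attain \cite{ChoKirch,Verzelen}.

\section{Fused lasso with covariates}\label{sec:fused}
We state the element-wise bound in Theorem~\ref{thm:fused}, followed by its consequences for the sum of squared errors and for change point detection. Section~\ref{sec:proof} derives it from a deterministic result, Theorem~\ref{thm:main}, which is proved in Section~\ref{sec:proofmain}.

\subsection{Main results}
In this subsection $C$ denotes constants that depend only on $\kappa$.

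\begin{thm}\label{thm:fused}
Assume \eqref{eq:model} and \eqref{eq:design}, and let $\lambda>0$ and $t\ge1$.

\smallskip\noindent
(a) Let $x$ be arbitrary. Fix $i$ and an interval $J=[j_1,j_2]\ni i$ with $d:=\min(i-j_1,j_2-i)+1\ge N_*$. With probability at least $1-e^{-t}$,
\begin{equation}\label{eq:pointwise}
\|\hat x_i-x_i\|\le C\left(V_J(x)+\sigma\sqrt{\frac{p+t}{d}}+\frac{\sigma^2(qN+t)}{\lambda}+\frac{\lambda}{|J|}\right).
\end{equation}
(b) Let $x$ be piecewise constant. Fix an integer $\Delta\ge N_*$, and put $K_\lambda=K+n\min(1,\sigma^2/\lambda^2)$. With probability at least $1-e^{-t}$, simultaneously for all $i$ with $d_i\ge\Delta$,
\begin{equation}\label{eq:simult}
\|\hat x_i-x_i\|\le C\left(\sigma\sqrt{\frac{p+t+\log K+\log\log(3d_i/\Delta)}{d_i}}+\frac{\sigma^2(qN+t+\log K_\lambda)}{\lambda}+\frac{\lambda}{m_{k(i)}}\right).
\end{equation}
\end{thm}

For the Gaussian regressors of Section~\ref{sec:background}, each $Z_j^TZ_j$ has rank one. Part (b) nevertheless gives \eqref{eq:zhang}, up to a constant, with $M_y^2=\sigma^2(p+t+\log n)$. This holds at all points with $d_i\ge C(p+t+\log n)$, however large or small the jumps are.

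In the scalar model we can take $\Delta=1$, so (b) covers every $i$. It replaces $\log n$ in \eqref{eq:zhang} by $\log K+\log\log(3d_i)$ in the first term and by $\log K_\lambda$ in the second. Both are $O(\log n)$, and they can be much smaller. For example, $K_\lambda$ is bounded when $K$ is bounded and $\lambda\asymp\sigma\sqrt n$. Part (a) removes the iterated logarithms from the squared-loss bound of \cite{ZC}. The constants in \cite{Zhang,ZC} are explicit and small, and our improvement is in the order of the bound.

For $Z_j=\bI_p$ we have $qN=p$. The middle term is then of order $1/\lambda$ for every $\lambda$, as anticipated in \cite{Zhang}.

\begin{cor}\label{cor:risk}
For piecewise constant $x$ and any measurable choice of $\hat x$,
\[
\E\sum_{i:\,d_i\ge N_*}\|\hat x_i-x_i\|^2\le C\left(\sigma^2p\sum_{k=1}^K\log(em_k)+\frac{n\sigma^4(qN)^2}{\lambda^2}+\lambda^2\sum_{k=1}^K\frac1{m_k}\right).
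\]
\end{cor}
\begin{proof}
Apply \eqref{eq:pointwise} with $J$ the segment containing $i$, and integrate the tail bound. Then sum over $i$, using that the sum of $1/d_i$ over segment $k$ is at most $2\log(em_k)$.
\end{proof}

If $qN\asymp p$ and the segments have comparable lengths, then $\lambda\asymp\sigma\sqrt{pn/K}$ gives the bound $O(\sigma^2pK\log(en/K))$. In the scalar model this is the rate of \cite{Guntuboyina}.

The next result uses a screening rule of the type in \cite{Lin,Zhang}.

\begin{cor}\label{cor:detection}
Let $K\ge2$, $t\ge1$, and $\Delta=\max\big(N_*,\lceil C\sigma^2(p+t+\log K)/H_n^2\rceil\big)$, with $C$ sufficiently large. Suppose that $W_n\ge2\Delta$ and
\[
\frac{C\sigma^2(qN+t+\log K_\lambda)}{H_n}\le\lambda\le\frac{H_nW_n}{C}.
\]
Define $\hat S=\{i:\ 2\Delta<i\le n+1-2\Delta,\ \|\hat x_{i+\Delta-1}-\hat x_{i-\Delta}\|>H_n/2\}$. With probability at least $1-e^{-t}$, we have $S\subseteq\hat S$ and $d_H(\hat S,S)\le2\Delta$.
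\end{cor}
\begin{proof}
Since $\log\log(3z)\le z$ for $z\ge1$, \eqref{eq:simult} gives $\|\hat x_j-x_j\|<H_n/4$ whenever $d_j\ge\Delta$. If $i\in S$, the two indices being compared satisfy $d_j\ge\Delta$ and lie in adjacent segments, so $i\in\hat S$. If an index $i$ in the stated range is at distance at least $2\Delta$ from $S$, they satisfy $d_j\ge\Delta$ and lie in one segment, so $i\notin\hat S$.
\end{proof}

In the scalar model, $\lambda=H_nW_n/C$ is admissible once $H_n^2W_n/\sigma^2$ exceeds a large multiple of $t+\log(n/W_n)$. For fixed $t$, the localization error is $O(1+\sigma^2\log K/H_n^2)$, which is the order in \cite{ChoKirch,Verzelen}. As in \cite{Zhang}, the tuning uses $H_n$ and $W_n$.

\subsection{Proof of Theorem~\ref{thm:fused}}\label{sec:proof}
Put $\ell_j(a)=\|a\|^2-2\ip{\epsilon_j}{a}$ and $F_j(v)=\ell_j(Z_jv)$. Up to an additive constant, the objective in \eqref{eq:estimator} is
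\begin{equation}\label{eq:objective}
\sum_jF_j(v_j-x_j)+\lambda\sum_j\|v_{j+1}-v_j\|.
\end{equation}
Following \cite{Zhang}, we work on one interval and use nothing about the data outside it. A \emph{window} is an interval $I$ whose points are renumbered $1,\dots,w$, starting from either end. The form of \eqref{eq:objective} is unaffected by this renumbering.

Given a window and a number $\eta\in(0,1/20]$, define
\begin{align*}
\Gamma(T)&=\sup\Big\{-\sum_{j\in I}F_j(f_j):\ V_I(f)\le T\Big\},\qquad \omega(T)=\frac{\Gamma(T)}{\lambda T},\\
\Psi(B,R)&=\inf\Big\{\frac1R\sum_{j\in B}\big[F_j(f_j+R\phi_j)-F_j(f_j)\big]:\ \|f\|_B\le17\eta R,\ \|\phi_j\|=1,\ V_B(\phi)\le50\Big\}.
\end{align*}
The function $\Gamma$ measures how much a sequence of given variation can overfit. The function $\Psi$ measures the cost of an error of size $R$ whose direction has bounded variation.

\begin{thm}\label{thm:main}
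Let $F_j:\R^p\to\R$ be any convex functions with $F_j(0)=0$, and let $\hat x$ minimize \eqref{eq:objective}. Fix a window $I=[1,w]$, integers $d,h\in[1,w]$, and positive numbers $\rho\ge V_I(x)/\eta$ and $R\ge\rho/\eta^2$. Suppose that
\begin{align}
&\textstyle\sum_{l\ge0}\sqrt{\omega(2^l\rho)}\le\eta,\tag{C1}\label{C1}\\
&\Psi([w-h+1,w],\rho)>2\lambda,\tag{C2}\label{C2}\\
&\Psi([1,b],R)>0\quad\text{for all }d\le b\le w.\tag{C3}\label{C3}
\end{align}
Then $\|\hat x_i-x_i\|\le6R$ for all $d\le i\le w-h+1$.
\end{thm}

Four lemmas verify these conditions. So that they can be reused in Section~\ref{sec:loss}, we prove them under \eqref{eq:design} and the following assumption on $F_j(v)=\ell_j(Z_jv)$.

\medskip\noindent
\textbf{Assumption (L).} The $\ell_j:\R^q\to\R$ are independent random convex functions with $\ell_j(0)=0$. For all $a,a'$, the variable $\ell_j(a)-\ell_j(a')$, minus its mean, is sub-Gaussian with variance proxy $4\sigma^2\|a-a'\|^2$. For some $\alpha\in(0,1]$ and $r_0\in(0,\infty]$,
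\[
\alpha\|Z_jv\|^2\le\E F_j(v)\le\alpha^{-1}\|Z_jv\|^2\qquad\text{whenever }\|v\|\le r_0.
\]

The squared loss satisfies (L) with $\alpha=1$ and $r_0=\infty$. We fix $\eta=\alpha/(140\sqrt\kappa)$. Constants may now depend on $\kappa$ and $\alpha$, and may change from line to line. Define
\[
D(B,T)=\frac1T\sup_{\|f\|_B\le T}\Big|\sum_{j\in B}(F_j-\E F_j)(f_j)\Big|.
\]

\begin{lemma}\label{lemma:prob}
If $|B|\ge N$, $T>0$ and $t\ge1$, then $D(B,T)\le C\sigma\sqrt{(p+t)|B|}$ with probability at least $1-e^{-t}$.
\end{lemma}
\begin{proof}
We use Talagrand's comparison theorem \cite[Theorems 8.5.5 and 8.6.1]{Vershynin} in the following form. Let $\mathcal T$ be a compact Euclidean set containing $0$. Let $(X_a)_{a\in\mathcal T}$ be a continuous centered process with $X_0=0$, whose increments are sub-Gaussian with variance proxy $4\sigma^2\|a-a'\|^2$. Then, with probability at least $1-e^{-t}$,
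\[
\sup_{a\in\mathcal T}|X_a|\le C\sigma\Big(\E\sup_{a\in\mathcal T}\ip{G}{a}+\sqrt t\,\operatorname{diam}\mathcal T\Big),
\]
where $G$ is a standard Gaussian vector.

Take $\mathcal T=\{(Z_jf_j)_{j\in B}:\|f\|_B\le T\}$ and $X_a=\sum_{j\in B}(\ell_j-\E\ell_j)(a_j)$. Summation by parts and Doob's inequality give
\[
\E\sup_{a\in\mathcal T}\ip{G}{a}\le T\,\E\max_{b\in B}\Big\|\sum_{j\in B,\,j\ge b}Z_j^TG_j\Big\|\le2T\sqrt{\kappa p|B|}.
\]
The first inequality of the deterministic Lemma~\ref{lemma:design} below gives $\operatorname{diam}\mathcal T\le2T\sqrt{\kappa|B|}$.
\end{proof}

\begin{lemma}\label{lemma:design}
If $|B|\ge N$, then every $f$ satisfies
\begin{equation}\label{eq:norms}
Q_B(f)\le\kappa|B|\,\|f\|_B^2,\qquad \|f\|_B\le\sqrt{Q_B(f)/|B|}+2\sqrt\kappa\,V_B(f).
\end{equation}
If $|B|\ge N_*$ and $0<52R\le r_0$, then
\begin{equation}\label{eq:psi}
\Psi(B,R)\ge\alpha R|B|/32-104\,D(B,52R).
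\end{equation}
\end{lemma}
\begin{proof}
Fix $b\in B$. The sequence $(f_j-f_b)_{j\in B}$ is a sum of step sequences, one for each increment of $f$. Each step sequence equals $\pm(f_{l+1}-f_l)$ on a subinterval of $B$ and zero elsewhere. By \eqref{eq:design}, its value of $Q_B$ is at most $\kappa|B|\,\|f_{l+1}-f_l\|^2$. Since $\sqrt{Q_B}$ is a seminorm,
\begin{equation}\label{eq:twosided}
\sqrt{|B|}\,\big(\|f_b\|-\sqrt\kappa\,V_B(f)\big)\le\sqrt{Q_B(f)}\le\sqrt{\kappa|B|}\,\big(\|f_b\|+V_B(f)\big).
\end{equation}
This proves \eqref{eq:norms}.

Now let $f$ and $\phi$ be admissible in $\Psi(B,R)$. We claim that $Q_B(\phi)\ge|B|/8$. For $N=1$ this is immediate. Otherwise, $B$ contains $k=\lfloor|B|/N\rfloor\ge100\sqrt\kappa$ disjoint intervals $B_l$ of length $N$. By \eqref{eq:twosided},
\[
\sum_{l=1}^k\sqrt{Q_{B_l}(\phi)}\ge\sqrt N\,(k-50\sqrt\kappa)\ge k\sqrt N/2.
\]
The Cauchy--Schwarz inequality gives $Q_B(\phi)\ge kN/4\ge|B|/8$, as claimed.

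Both $f$ and $f+R\phi$ have $\|\cdot\|_B$-norm at most $52R$. Using $Q_B(f+R\phi)\ge R^2Q_B(\phi)/2-Q_B(f)$, we find
\[
\sum_{j\in B}\E\big[F_j(f_j+R\phi_j)-F_j(f_j)\big]\ge\frac{\alpha R^2|B|}{16}-\frac2\alpha\,\kappa|B|(17\eta R)^2\ge\frac{\alpha R^2|B|}{32}.
\]
The sum differs from its mean by at most $104R\,D(B,52R)$, which proves \eqref{eq:psi}.
\end{proof}

\begin{lemma}\label{lemma:C23}
Fix a window of length $w$, integers $d,h\in[N_*,w]$, and $t_1,t_2\ge1$. Let $\rho,R\le r_0/52$ be deterministic.

(i) If $\rho\ge C\big(\lambda/h+\sigma\sqrt{(p+t_1)/h}\big)$, then \eqref{C2} holds with probability at least $1-e^{-t_1}$.

(ii) If $R\ge C\sigma\sqrt{(p+t_2)/d}$, then \eqref{C3} holds with probability at least $1-e^{-t_2}$.
\end{lemma}
\begin{proof}
Part (i) follows from \eqref{eq:psi} and Lemma~\ref{lemma:prob}.

For (ii), put $B_l=[1,\min(2^ld,w)]$ for $l\ge0$. Apply Lemma~\ref{lemma:prob} to $D(B_l,104R)$ with $t=t_2+l+1$. The failure probabilities sum to less than $e^{-t_2}$. Given $b\in[d,w]$, take the least $l\ge0$ with $2^ld\ge b$, so that $b>2^{l-1}d$. Extending a sequence on $[1,b]$ by zero at most doubles its norm. Hence
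\[
\frac{D([1,b],52R)}{b}\le\frac{2D(B_l,104R)}{b}\le C\sigma\sqrt{\frac{p+t_2+l+1}{2^ld}}\le C\sigma\sqrt{\frac{p+t_2}{d}}.
\]
Now use \eqref{eq:psi}.
\end{proof}

The union bound in (ii) depends only on ratios of scales. A similar device removes iterated logarithms in \cite{GGC}.

\begin{lemma}\label{lemma:overfit}
Fix a window of length $w$ and $t_1\ge1$, and put $M=\sigma\sqrt{p+t_1}$. With probability at least $1-e^{-t_1}$,
\begin{equation}\label{eq:overfit}
\Gamma(T)\le C\left(M^2k\log(ek)+TM\sqrt{\frac{w\log(ek)}{k}}\right)
\end{equation}
for all $T>0$ and all integers $k\ge1$ with $w/k\ge\max\big(N,\,CM^2\log(ek)/r_0^2\big)$.
\end{lemma}
\begin{proof}
For each such $k$, partition the window into $k$ intervals $B$ of length $\lfloor w/k\rfloor$ or $\lceil w/k\rceil$. These lengths lie between $\max(N,w/(2k))$ and $2w/k$. For a large constant $C_1$, put
\[
\mu_B=C_1M\sqrt{|B|\log(ek)},\qquad T_B=\frac{4\mu_B}{\alpha|B|}.
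\]
The restriction on $k$ ensures $T_B\le r_0$. Apply Lemma~\ref{lemma:prob} with $t=t_1+3\log(ek)$. It gives $D(B,T_B)\le\mu_B$ for all $k$ and all these $B$, except with probability $\sum_kk(ek)^{-3}e^{-t_1}\le e^{-t_1}$.

Consider the convex function
\[
\Phi(f)=\sum_{j\in B}F_j(f_j)+4\sqrt\kappa\,\mu_BV_B(f),
\]
which vanishes at $0$. On the ball $\|f\|_B\le T_B$,
\[
\Phi(f)\ge\alpha Q_B(f)+4\sqrt\kappa\,\mu_BV_B(f)-\mu_BT_B.
\]
On the boundary of this ball, \eqref{eq:norms} shows that $Q_B(f)\ge|B|T_B^2/4$ or $V_B(f)\ge T_B/(4\sqrt\kappa)$. In both cases $\Phi(f)\ge0$. By convexity, $\Phi\ge0$ outside the ball as well. Therefore, for every $f$,
\[
\Phi(f)\ge-\mu_BT_B=-4C_1^2M^2\log(ek)/\alpha.
\]
Summing over the $k$ intervals gives \eqref{eq:overfit}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fused}]
For $t_1\ge1$, put
\[
\bar M^2=\sigma^2(qN+t_1)\ge\sigma^2(p+t_1),\qquad h_*=\max\big(N_*,\lfloor\lambda^2/\bar M^2\rfloor\big)\ge\frac{\lambda^2}{2\bar M^2}.
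\]

\emph{Step 1: condition \eqref{C1}.} Consider a window with $N_*\le w\le3h_*$. Since $-F_j\le\|\epsilon_j\|^2$, the chi-square tail bound gives, with probability at least $1-e^{-t_1}$,
\begin{equation}\label{eq:cap}
\Gamma(T)\le C\sigma^2(qw+t_1)\le C\bar M^2w/N\qquad\text{for all }T.
\end{equation}
Use Lemma~\ref{lemma:overfit} for $k\le w/N$ and \eqref{eq:cap} for $k>w/N$. With probability at least $1-2e^{-t_1}$, we obtain
\begin{equation}\label{eq:allk}
\Gamma(T)\le C\big(\bar M^2k^2+T\bar M\sqrt w\,k^{-1/4}\big)\qquad\text{for all $T>0$ and all integers $k\ge1$.}
\end{equation}
On this event,
\begin{equation}\label{eq:decay}
\omega(T)\le C\Big(\frac{\bar M^2}{\lambda T}\Big)^{1/16}\qquad\text{for }T\ge\bar M^2/\lambda.
\end{equation}
Indeed, if $h_*=N_*$, then $w/N\le C$ and \eqref{eq:cap} suffices. Otherwise $\bar M\sqrt w\le\sqrt3\,\lambda$, and we take $k=\lceil(\lambda T/\bar M^2)^{1/4}\rceil$ in \eqref{eq:allk}. Summing a geometric series shows that \eqref{C1} holds for all $\rho\ge C\bar M^2/\lambda$.

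\emph{Step 2: one window.} Let $J$ be an interval of length $m\ge2N_*-1$. For a large constant $C$, set
\[
h=\min(h_*,\lceil m/2\rceil)\ge N_*,\qquad \rho=C\big(V_J(x)+\bar M^2/\lambda+\lambda/m\big).
\]
We have $\lambda/h\le2\bar M^2/\lambda+2\lambda/m$ and $\bar M/\sqrt h\le\bar M^2/\lambda+\lambda/h$, so $\rho$ satisfies Lemma~\ref{lemma:C23}(i). Thus any given window in $J$ with $h\le w\le3h$ satisfies \eqref{C1} and \eqref{C2}, except with probability $3e^{-t_1}$.

Given $d'\in[N_*,h]$ and $t_2\ge1$, take $R=\max\big(\rho/\eta^2,\,C\sigma\sqrt{(p+t_2)/d'}\big)$. Outside a further event of probability $e^{-t_2}$, Lemma~\ref{lemma:C23}(ii) and Theorem~\ref{thm:main} give
\begin{equation}\label{eq:window}
\|\hat x_i-x_i\|\le C\Big(\rho+\sigma\sqrt{(p+t_2)/d'}\Big)\qquad\text{at window positions }d'\le i\le w-h+1.
\end{equation}
If $d'=h$ and $t_2=t_1$, the right side is at most $C\rho$.

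\emph{Step 3: part (a).} Orient $J$ so that its end nearest to $i$ is on the left. Put $d'=\min(d,h)$ and $t_1=t_2=t+2$. The window $[i-d'+1,i+h-1]$ lies in $J$, and $i$ has position $d'=w-h+1$ in it. So \eqref{eq:window} gives \eqref{eq:pointwise}, except with probability $4e^{-t-2}\le e^{-t}$.

\emph{Step 4: part (b).} Put $t_1=8(qN+t+\log K_\lambda)$. Apply Step 2 to each segment $J$ that contains a point with $d_i\ge\Delta$. Here $V_J(x)=0$.

For points with $d_i\le h$, use the first $2h-1$ and the last $2h-1$ points of the segment as windows, each numbered from its end of the segment. In each, apply \eqref{eq:window} for all $d'=2^l\Delta\le h$, $l\ge0$, with
\[
t_2=t+\log K+2\log(l+1)+2.
\]
The probabilities $e^{-t_2}$ sum to less than $e^{-t}/2$. Choosing $d'\le d_i<2d'$ gives \eqref{eq:simult}.

Points with $d_i>h$ exist only if $h=h_*$. Split them into at most $m/h_*$ intervals of at most $h$ points each, and extend each interval by $h-1$ points on both sides. On these windows, \eqref{eq:window} with $d'=h$ and $t_2=t_1$ gives \eqref{eq:simult}.

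Since $\bar M^2\le2\sigma^2t_1$, the total number of windows is at most $2K+n/h_*\le4t_1K_\lambda$. The remaining failure probability is therefore at most $16t_1K_\lambda e^{-t_1}\le e^{-t}/2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proofmain}
Translate $x$ and $\hat x$ by the same vector so that $x_1=0$. With $\beta=V_I(x)\le\eta\rho$, we then have $\|x_j\|\le\beta$ on $I$.

The function $\Gamma$ is nonnegative and nondecreasing. Convexity and $F_j(0)=0$ give $\Gamma(\theta T)\ge\theta\,\Gamma(T)$ for $0<\theta\le1$. Hence $\omega$ is nonincreasing, and \eqref{C1} implies $\omega(T)\le\eta^2$ for $T\ge\rho$.

For $j_0\in I$, a \emph{fitted path from $j_0$} is the polygonal curve through $\hat x_{j_0},\hat x_{j_0+1},\dots,\hat x_w$, or the one through $\hat x_{j_0},\hat x_{j_0-1},\dots,\hat x_1$, parametrized by arc length. The first lemma says that such a path is not much longer than a detour through the origin.

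\begin{lemma}\label{lemma:length}
Every fitted path $\gamma$ satisfies, for all $s>0$ in its domain,
\[
s\le\|\gamma(0)\|+\|\gamma(s)\|+3\beta+\Gamma(2s)/\lambda.
\]
\end{lemma}
\begin{proof}
The two directions are treated alike, so let the indices increase. Put $A=\|\gamma(0)\|+\|\gamma(s)\|+3\beta$. We may assume $s>A$. Then at time $s$ the path is on an edge from $\hat x_b$ to $\hat x_{b+1}$ with $b>j_0$.

Replace $\hat x_j$ by $x_j$ for $j_0<j\le b$. Between indices $j_0$ and $b+1$, the old sequence has variation $s+\|\hat x_{b+1}-\gamma(s)\|$. The new one has variation at most $A+\|\hat x_{b+1}-\gamma(s)\|$. Optimality of $\hat x$ gives
\[
\lambda(s-A)\le-\sum_{j\in I}F_j(f_j),\qquad\text{where } f_j=(\hat x_j-x_j)\mathbf 1\{j_0<j\le b\}.
\]
By the triangle inequality, $V_I(f)\le s+A\le2s$. So the right side is at most $\Gamma(2s)$.
\end{proof}

The next lemma bounds the rotation of the path. Controlling directions by a sum of square roots of excess lengths is an idea from the regularity theory of almost minimal curves \cite{Morgan,DLM}. It is used there at small scales, and here at large ones.

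\begin{lemma}\label{lemma:angle}
Let $\gamma$ be a fitted path, $o\in\R^p$, and $r\ge\max(\rho,\|\gamma(0)\|,\|o\|)$. Put $\pi(v)=(v-o)/\max(\|v-o\|,r)$. Then $\pi\circ\gamma$ has length at most $25$.
\end{lemma}
\begin{proof}
The map $\pi$ is a rescaled projection onto a ball, so it is $1/r$-Lipschitz. Times $s\le16r$ therefore contribute at most $16$.

Put $g(s)=\|\gamma(s)-o\|$. Then $|g'|\le1$ almost everywhere and $g(0)\le2r$. By Lemma~\ref{lemma:length},
\begin{equation}\label{eq:excess}
s-g(s)\le5r+\Gamma(2s)/\lambda.
\end{equation}
For $s\ge16r$ the right side is at most $(5/16+2\eta^2)s$, so $g(s)\ge s/2>r$. At almost every such time, $\pi\circ\gamma$ has speed
\[
\frac{\sqrt{1-g'(s)^2}}{g(s)}\le\frac{2\sqrt{2(1-g'(s))}}{s}.
\]
Let $s_l=2^{l+4}r$ for $l\ge0$, and consider the part of $[s_l,2s_l]$ in the domain of $\gamma$. Since $1-g'\ge0$, \eqref{eq:excess} bounds the integral of $1-g'$ over this set by $7r+4s_l\,\omega(4s_l)$. By the Cauchy--Schwarz inequality, the set contributes length at most
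\[
\frac2{s_l}\sqrt{2s_l\big(7r+4s_l\,\omega(4s_l)\big)}\le2\cdot2^{-l/2}+6\sqrt{\omega(2^l\rho)}.
\]
By \eqref{C1}, these terms sum to at most $7+6\eta<9$.
\end{proof}

The optimality conditions for \eqref{eq:objective} give subgradients $\zeta_j\in\partial F_j(\hat x_j-x_j)$ and vectors $u_j$ with
\begin{equation}\label{eq:kkt}
\zeta_j=\lambda(u_j-u_{j-1}),\qquad\|u_j\|\le1,\qquad u_j=\frac{\hat x_{j+1}-\hat x_j}{\|\hat x_{j+1}-\hat x_j\|}\ \text{ if }\hat x_{j+1}\ne\hat x_j.
\end{equation}
Here $u_j=0$ for the two missing edges at the ends of the sample. In the scalar case one sums \eqref{eq:kkt} over a level set \cite{ZC,Chatterjee}. We instead test it against radial unit vectors.

\begin{lemma}\label{lemma:radial}
Let $B=[b',b]\subseteq I$, $r\ge\rho$, and $\|o\|\le15\eta r$. Suppose that $\|\hat x_j-o\|\ge r$ on $B$, and that $\phi_j=(\hat x_j-o)/\|\hat x_j-o\|$ satisfies $V_B(\phi)\le50$. Then
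\[
\Psi(B,r)\le\lambda\big(1+\ip{u_b}{\phi_b}\big).
\]
\end{lemma}
\begin{proof}
The sequence $f_j=o-x_j$ has $\|f\|_B\le15\eta r+2\beta\le17\eta r$, so $(f,\phi)$ is admissible in $\Psi(B,r)$. The convex function $s\mapsto F_j(f_j+s\phi_j)$ has subgradient $\ip{\zeta_j}{\phi_j}$ at $s=\|\hat x_j-o\|\ge r$. Its average slope on $[0,r]$ is at most this subgradient. Summation by parts now gives
\[
\Psi(B,r)\le\sum_{j\in B}\ip{\zeta_j}{\phi_j}
=\lambda\Big(\ip{u_b}{\phi_b}-\ip{u_{b'-1}}{\phi_{b'}}-\sum_{j=b'}^{b-1}\ip{u_j}{\phi_{j+1}-\phi_j}\Big).
\]
The vector $\phi_j$ is the gradient of the convex function $\|\cdot-o\|$ at $\hat x_j$. Monotonicity of this gradient and \eqref{eq:kkt} show that each term of the last sum is nonnegative. Finally, $-\ip{u_{b'-1}}{\phi_{b'}}\le1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Step 1: one accurate point.} Let $j_0$ minimize $\|\hat x_j\|$ over $B=[w-h+1,w]$, and suppose that $\|\hat x_{j_0}\|\ge\rho$. Apply Lemma~\ref{lemma:angle} to both fitted paths from $j_0$, with $o=0$ and $r=\|\hat x_{j_0}\|$. It shows that $\phi_j=\hat x_j/\|\hat x_j\|$ has $V_B(\phi)\le50$. Lemma~\ref{lemma:radial}, with $r=\rho$, then gives $\Psi(B,\rho)\le2\lambda$. This contradicts \eqref{C2}, so $\|\hat x_{j_0}\|<\rho$.

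\emph{Step 2: an almost radial edge.} Suppose that $\|\hat x_i\|>5R$ for some $d\le i\le w-h+1$. Then $i<j_0$. Let $\gamma$ be the fitted path from $j_0$ with decreasing indices. It reaches the vertex with index $i$ after time $4R$.

Put $g(s)=\|\gamma(s)\|$. By Lemma~\ref{lemma:length} and $\rho\le\eta^2R$,
\begin{equation}\label{eq:straight}
s-g(s)\le4\rho+2\eta^2s\le6\eta^2s\qquad\text{for }s\ge R.
\end{equation}
Consequently,
\[
\int_{2R}^{4R}(1-g')\le4R-g(4R)+g(0)\le13\eta^2R.
\]
So there is a time $s_*\in(2R,4R)$, interior to an edge, with $1-g'(s_*)\le13\eta^2/2$. This edge runs from $\hat x_{b+1}$ to $\hat x_b$ for some $b\ge i\ge d$. Its direction is $\xi=\gamma'(s_*)=-u_b$.

\emph{Step 3: moving the center.} We choose a center from which this edge is exactly radial. Put $o=\gamma(s_*)-g(s_*)\xi$. Since $\ip{\gamma(s_*)}{\xi}=g(s_*)g'(s_*)$,
\[
\|o\|^2=2g(s_*)^2\big(1-g'(s_*)\big)\le13\eta^2(4R+\rho)^2\le(15\eta R)^2.
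\]
The vertices with indices in $[1,b]$ are visited after time $s_*$. By \eqref{eq:straight}, they satisfy
\[
\|\hat x_j-o\|\ge2R(1-6\eta^2)-15\eta R\ge R.
\]
Lemma~\ref{lemma:angle} with $r=R$ shows that $\phi_j=(\hat x_j-o)/\|\hat x_j-o\|$ has variation at most $25$ on $[1,b]$. Moreover, $\hat x_b-o$ is a positive multiple of $\xi$, so $\phi_b=-u_b$. Lemma~\ref{lemma:radial} gives $\Psi([1,b],R)\le0$, which contradicts \eqref{C3}.

Hence $\|\hat x_i\|\le5R$, and $\|\hat x_i-x_i\|\le5R+\beta\le6R$.
\end{proof}

\subsection{Discussion}\label{sec:discussion}
The logarithmic factors in \eqref{eq:simult}, and its last term, are needed already in the scalar model.

\begin{prop}\label{prop:lower}
Let $p=q=1$ and $Z_j=1$. There are absolute constants $c,C>0$ such that each conclusion below holds with probability at least $1/3$.

(i) Let $x$ be constant, $L:=\log(n\sigma^2/\lambda^2)\ge C$, and $\lambda^2\ge\sigma^2L$. Then $|\hat x_i-x_i|\ge\sigma^2L/(5\lambda)$ for some $i$ with $d_i\ge n/4$.

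(ii) Fix any $\lambda>0$. Let $x$ alternate between two sufficiently distant levels on $K\ge3$ segments of length $m$, starting with the higher level.
\begin{itemize}
\item The average of $\hat x_i-x_i$ over the second segment is at least $\lambda/m$.
\item If $K\ge C$ and $1\le b\le m/2$ is fixed, its average over the first $b$ points of some segment is at least $c\sigma\sqrt{(\log K)/b}$.
\item If $m\ge C$, then $\max_i\sqrt{d_i}\,|\hat x_i-x_i|\ge c\sigma\sqrt{\log\log m}$.
\end{itemize}
\end{prop}
\begin{proof}
Summing \eqref{eq:kkt} gives
\begin{equation}\label{eq:blocksum}
\sum_{j=b'}^b(\hat x_j-x_j)=\sum_{j=b'}^b\epsilon_j+\frac\lambda2(u_b-u_{b'-1}).
\end{equation}

(i) Put $b=\lceil4\lambda^2/(\sigma^2L)\rceil\le5\lambda^2/(\sigma^2L)$. For large $L$, the points with $d_i\ge n/4$ contain at least $e^L$ disjoint intervals of length $b$. With probability at least $1/2$, the noise on one of them sums to at least $\sigma\sqrt{bL}\ge2\lambda$. By \eqref{eq:blocksum}, the average error on that interval is at least $\lambda/b$.

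(ii) We always have $|\hat x_j-x_j|\le|\epsilon_j|+\lambda$. So for sufficiently distant levels, with probability at least $0.9$, the fitted jumps at all change points have the correct signs. Consider a low segment other than the last segment, numbered $1,\dots,m$. Then $u_0=-1$ and $u_m=1$, and \eqref{eq:blocksum} gives
\[
\sum_{j\le m}(\hat x_j-x_j)=\lambda+\sum_{j\le m}\epsilon_j,\qquad
\sum_{j\le b}(\hat x_j-x_j)\ge\sum_{j\le b}\epsilon_j\quad\text{for all }b\le m.
\]
The equality proves the first claim. The second follows by maximizing the independent Gaussian sums over these segments.

For the third, the variables $2^{-l}\sum_{j\le4^l}\epsilon_j$, with $4^l\le m/2$, have variance $\sigma^2$ and pairwise correlations at most $1/2$. By Sudakov's inequality and Gaussian concentration, their maximum exceeds $2c\sigma\sqrt{\log\log m}$ with probability at least $1/2$ for large $m$. The claim follows because $\sum_{j\le b}j^{-1/2}\le2\sqrt b$.
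\end{proof}

The condition $d_i\ge N_*$ is also necessary up to a constant, for any estimator. Take $p=q=1$, with $Z_j=\sqrt{2N}$ when $N$ divides $j$ and $Z_j=0$ otherwise. Then \eqref{eq:design} holds with $\kappa=4$. Moving a change point between two consecutive informative observations does not alter the law of the data. So no bound independent of the jump size can hold at distance $\lfloor N/2\rfloor$ from a change point.

Finally, $\lambda$ may be chosen from the data at a logarithmic cost. For the squared loss, $D(B,T)$ does not depend on $T$. The events in the proof therefore involve $\lambda$ only through the window and the integers $h$ and $d'$. A union bound over these choices shows that \eqref{eq:pointwise}, with $t+\log n$ in place of $t$ on its right side, holds simultaneously for all admissible $i$ and $J$ and all $\lambda>0$, with probability at least $1-e^{-t}$.

\section{General convex losses}\label{sec:loss}
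Let $y_1,\dots,y_n$ be independent. Replace the squared loss in \eqref{eq:estimator} by $\mathcal L(y_j,Z_jv_j)$, where $\mathcal L$ is finite and convex in its second argument. The objective is again \eqref{eq:objective}, now with
\[
\ell_j(a)=\mathcal L(y_j,Z_jx_j+a)-\mathcal L(y_j,Z_jx_j).
\]
Assumption (L) requires curvature only of the expected loss, and only near the truth.

\begin{thm}\label{thm:loss}
Assume \eqref{eq:design} and (L). There is a constant $C=C(\kappa,\alpha)$ with the following property. Let $t\ge1$ and $M=\sigma\sqrt{p+t}$, and let $\Lambda\ge\log(en)$ satisfy
\[
\Pr\Big(\min_j\inf_a\ell_j(a)<-\sigma^2e^\Lambda\Big)\le e^{-t}.
\]
Put $N_1=\max\big(N_*,\lceil CM^2\Lambda/r_0^2\rceil\big)$. Let $i,J,d$ be as in Theorem~\ref{thm:fused}(a), and suppose that $|J|\ge2N_1$ and $\lambda\ge CM\sqrt{N_1}\,\Lambda^{5/2}$. Then, with probability at least $1-2e^{-t}$, every minimizer satisfies
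\begin{equation}\label{eq:loss}
\|\hat x_i-x_i\|\le C\left(V_J(x)+\frac M{\sqrt d}+\frac{M^2}\lambda+\frac\lambda{|J|}\right),
\end{equation}
provided that the right side is at most $r_0$.
\end{thm}

Unlike the scalar result of \cite{ZC}, this theorem requires a lower bound on $\lambda$. In exchange, it allows covariates, and \eqref{eq:loss} has no logarithmic factor. For the squared loss, it shows that $qN$ in \eqref{eq:pointwise} can be replaced by $p$ once $\lambda$ and $|J|$ exceed these thresholds. Here are two further examples, both with $q=1$.

\emph{Quantile regression.} Let $y_j=Z_jx_j+\epsilon_j$ and $\mathcal L(y,a)=(y-a)(\tau-\mathbf 1\{y<a\})$. Suppose that $\Pr(\epsilon_j\le0)=\tau$, and that $\epsilon_j$ has a density between two positive constants on $[-1,1]$. Then $\ell_j$ is $1$-Lipschitz and $\E\ell_j(a)=\int_0^a(\Pr(\epsilon_j\le s)-\tau)\,ds$. So (L) holds with $\sigma=1/2$ and $r_0=1/\max_j\|Z_j\|$. Since $\ell_j\ge-|\epsilon_j|$, a uniformly bounded moment of any positive order allows $\Lambda=O(t+\log n)$. Cauchy noise is included.

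\emph{Logistic regression.} Let $y_j\in\{0,1\}$ have log-odds $Z_jx_j$, with $|Z_jx_j|\le\Theta$, and let $\mathcal L(y,a)=\log(1+e^a)-ya$. Then (L) holds with $\sigma=1/4$, $r_0=1/\max_j\|Z_j\|$, and $\alpha$ depending only on $\Theta$. Also $\ell_j\ge-\Theta-\log2$, so we can take $\Lambda=O(\log(en))$.

\subsection{Proof of Theorem~\ref{thm:loss}}
Let $C'$ denote constants that depend on $\kappa$ and $\alpha$ but not on $C$. Take
\[
h=\min\big(\lfloor\lambda^2/M^2\rfloor,\lceil|J|/2\rceil\big)\ge N_1,\qquad d'=\min(d,h),\qquad t_1=t_2=t+2.
\]
Use the window from Step 3 of the proof of Theorem~\ref{thm:fused}. Its length satisfies $h\le w\le2h$, so $M\sqrt w\le2\lambda$.

We first verify \eqref{C1}. Since $\log(ek)\le\Lambda$ for $k\le n$, Lemma~\ref{lemma:overfit} applies to every $k\le k_*:=\lfloor w/N_1\rfloor$, and $k_*\ge w/(2N_1)$. For $T\ge M^2/\lambda$, choose $k=\min\big(k_*,\lceil(\lambda T/M^2)^{1/4}\rceil\big)$. If $C$ is large, this gives
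\[
\omega(T)\le C'\Big(\frac{M^2}{\lambda T}\Big)^{1/16}+\frac{C'M\sqrt{N_1\Lambda}}{\lambda}
\le C'\Big(\frac{M^2}{\lambda T}\Big)^{1/16}+\Big(\frac{\eta}{10\Lambda}\Big)^2.
\]
Outside an event of probability $e^{-t}$, we also have $\Gamma(T)\le n\sigma^2e^\Lambda\le M^2e^{2\Lambda}$ for all $T$.

Let $\rho\ge M^2/\lambda$. Use the first bound for $l\le4\Lambda$ and the second for $l>4\Lambda$. Then
\[
\sum_{l\ge0}\sqrt{\omega(2^l\rho)}\le C'\Big(\frac{M^2}{\lambda\rho}\Big)^{1/32}+\frac\eta2+4\Big(\frac e4\Big)^\Lambda\Big(\frac{M^2}{\lambda\rho}\Big)^{1/2}.
\]
So \eqref{C1} holds once $\rho$ is a large enough multiple of $M^2/\lambda$.

Now take, with $C'$ large,
\[
\rho=C'\big(V_J(x)+M^2/\lambda+\lambda/|J|\big),\qquad R=\max\big(\rho/\eta^2,\,C'M/\sqrt{d'}\big).
\]
As before, $\lambda/h$ and $M/\sqrt h$ are at most $3(M^2/\lambda+\lambda/|J|)$. Hence, for large $C$, the right side of \eqref{eq:loss} is at least $52R$. In particular $52R\le r_0$, and Lemma~\ref{lemma:C23} gives \eqref{C2} and \eqref{C3}, the latter with $d'$ in place of $d$. Theorem~\ref{thm:main} then gives \eqref{eq:loss}. The total failure probability is at most $3e^{-t-2}+e^{-t}\le2e^{-t}$. \qed

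\section{Conclusion}
The element-wise bound for the fused lasso does not depend on the signal being scalar or directly observed. It holds in regression whenever the design is well conditioned on windows of some length, and for convex losses whose expectation is curved near the truth. In the scalar model, its simultaneous form needs only the logarithmic factors in \eqref{eq:simult}.

Two questions remain open. One is whether the dimension $p$ can be removed from the term involving $d_i$, which would improve localization when $p$ is large. The other is whether a similar bound holds for sparse coefficients when $p$ exceeds the segment lengths, where Theorem~\ref{thm:fused} gives no information for $q=1$.

\begin{thebibliography}{99}
\bibitem{BaiPerron} J. Bai and P. Perron. Estimating and testing linear models with multiple structural changes. \emph{Econometrica}, 66:47--78, 1998.
\bibitem{Bleakley} K. Bleakley and J.-P. Vert. The group fused Lasso for multiple change-point detection. arXiv:1106.4199.
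\bibitem{Chan} N. H. Chan, C. Y. Yau, and R.-M. Zhang. Group LASSO for structural break time series. \emph{J. Amer. Statist. Assoc.}, 109:590--599, 2014.
\bibitem{Chatterjee} S. Chatterjee. Minmax trend filtering: generalizations of total variation denoising via a local minmax/maxmin formula. arXiv:2410.03041.
\bibitem{CG} S. Chatterjee and D. Ghoshal. Pointwise minmax representations for total variation denoising on graphs. arXiv:2611.25287.
\bibitem{ChoKirch} H. Cho and C. Kirch. Two-stage data segmentation permitting multiscale change points, heavy tails and dependence. \emph{Ann. Inst. Statist. Math.}, 74, 2022.
\bibitem{DLM} T. De Pauw, A. Lemenant, and V. Millot. On sets minimizing their weighted length in uniformly convex separable Banach spaces. arXiv:1311.1392.
\bibitem{GC} D. Ghoshal and S. Chatterjee. An exact pointwise characterization for total variation denoising in quantile regression. arXiv:2605.01237.
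\bibitem{GGC} D. Ghoshal, S. Goswami, and S. Chatterjee. Limit distribution theory for univariate total variation denoising. arXiv:2612.47023.
\bibitem{Guntuboyina} A. Guntuboyina, D. Lieu, S. Chatterjee, and B. Sen. Adaptive risk bounds in univariate total variation denoising and trend filtering. \emph{Ann. Statist.}, 48:205--229, 2020.
\bibitem{Lin} K. Lin, J. Sharpnack, A. Rinaldo, and R. J. Tibshirani. A sharp error analysis for the fused lasso, with application to approximate changepoint screening. \emph{Advances in Neural Information Processing Systems}, 30, 2017.
\bibitem{Mammen} E. Mammen and S. van de Geer. Locally adaptive regression splines. \emph{Ann. Statist.}, 25:387--413, 1997.
\bibitem{Morgan} F. Morgan. $(\mathbf M,\epsilon,\delta)$-minimal curve regularity. \emph{Proc. Amer. Math. Soc.}, 120:677--686, 1994.
\bibitem{QianSu} J. Qian and L. Su. Shrinkage estimation of regression models with multiple structural changes. \emph{Econometric Theory}, 32:1376--1433, 2016.
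\bibitem{ROF} L. Rudin, S. Osher, and E. Fatemi. Nonlinear total variation based noise removal algorithms. \emph{Physica D}, 60:259--268, 1992.
\bibitem{Tibshirani} R. Tibshirani, M. Saunders, S. Rosset, J. Zhu, and K. Knight. Sparsity and smoothness via the fused lasso. \emph{J. R. Stat. Soc. Ser. B}, 67:91--108, 2005.
\bibitem{Vershynin} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, first edition, 2018.
\bibitem{Verzelen} N. Verzelen, M. Fromont, M. Lerasle, and P. Reynaud-Bouret. Optimal change-point detection and localization. \emph{Ann. Statist.}, 51, 2023. arXiv:2010.11470.
\bibitem{Zhang} T. Zhang. Element-wise estimation error of a total variation regularized estimator for change point detection. arXiv:1901.00914.
\bibitem{Zhang2D} T. Zhang. Elementwise error, risk, and level-set geometry for two-dimensional total variation denoising. arXiv:2611.40270.
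\bibitem{ZC} T. Zhang and S. Chatterjee. Element-wise estimation error of generalized fused lasso. \emph{Bernoulli}, 29, 2023. arXiv:2203.04369.
\end{thebibliography}
\end{document}
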